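\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Kf}{\mathrm{Kf}}
\newcommand{\head}[1]{\par\vspace*{2ex}\noindent\textbf{#1}}

\begin{document}

\title{RODE: Resistance-Optimal Distributed Estimator\\ for dynamic networks with noisy links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents measure linear functions of an unknown vector and communicate over channels that come and go at random. When the channels are perfect, the FADE estimator of Sim\~oes and Xavier makes every agent asymptotically as accurate as a central node. We determine exactly how much accuracy survives when the channels are noisy and the transmit power is bounded.

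Our lower bounds hold for all \emph{equivariant} protocols. This class contains every linear protocol, with any memory, feedback and time-varying gains, as well as nonlinear consensus+innovations schemes. The channels may be point-to-point, broadcast or over-the-air, and their noise may be heavy-tailed. We define a generalized effective resistance $\mathcal R_\kappa$, the value of a convex program, where $\kappa$ is the precision of the measurements. For a static parameter, the optimal mean-square error at time $t$ is asymptotically $\mathcal R_\kappa/t$. For a parameter that drifts as a random walk, it is $\mathcal R_\infty(\ln t)^2/\pi^2$. An estimator called RODE (Resistance-Optimal Distributed Estimator) comes arbitrarily close to both constants.

It follows that no equivariant protocol is asymptotically efficient, and that none can track with bounded error a random walk that is not locally observable. For averaging over point-to-point links among $N$ agents, $\mathcal R_\infty$ equals $4/N^3$ times the Kirchhoff index of the network.
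\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, noisy links, dynamic networks, effective resistance, dynamic average consensus
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{gents} that pool their measurements through short local messages hope to match a central node that sees all the data. Whether they can depends on the links between them.

\head{Perfect links.} For linear-gaussian measurements and random networks, Sim\~oes and Xavier~\cite{fade} reached this goal with a linear recursion, FADE. It rests on a conservation law: at all times, the average of the agents' estimates equals the centralized estimate. The agents only have to agree, and they do so fast enough to be asymptotically efficient.

\head{Noisy links.} Link noise breaks the conservation law. Each noise sample enters the average and stays there, so the mean-square error (MSE) of FADE grows linearly with time. Decaying consensus weights restore consistency, but leave a variance above the centralized one. Could a better recursion, with more memory or with feedback between neighbors, remove the loss? If not, how small can the loss be on a given network? We answer both questions, for a static parameter and for a drifting one.

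\head{Closest related work.} With noisy links, consensus with decaying weights converges to a random limit~\cite{km}. Rajagopal and Wainwright~\cite{rw} obtained consistent averaging, and Noorshams and Wainwright~\cite{nw} improved its scaling with the network size. For estimation, consensus+innovations (CI) remains consistent and asymptotically normal~\cite{kmr}, and nonlinear versions tolerate heavy-tailed noise~\cite{bjkv}. Resistances also appear in the steady-state disagreement of a given noisy consensus iteration~\cite{jo}. These works analyze particular algorithms. We know of none that identifies the best constant over all linear protocols, or the best growth rate of the error when tracking a random walk.

The closest lower bound is much older. Elias~\cite{elias} studied one signal crossing a network of gaussian channels with linear relays, bounded its noise-to-signal ratio by a resistor analogy, and applied the result to noisy feedback. We treat many sources and destinations, streaming data, random availability and nonlinear processing, and we show that the electrical bound is then the exact answer.

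Several of our tools are borrowed. The lower bound combines the Cram\'er--Rao inequality with a shifting argument in the spirit of clock synchronization~\cite{ll}. The last step of RODE solves a problem of estimation from relative measurements, whose link with matrix resistances is known~\cite{bh}. Amplifying small residuals before sending them goes back to feedback coding~\cite{sk}. The square-root factorization of a running sum, with its constant $1/\pi^2$, is known from differentially private counting~\cite{fhu,huu}.

\head{Contributions.} We find the optimal asymptotic MSE of equivariant protocols, with its constant, on every network of our model. Theorem~\ref{T1} treats a static parameter and theorem~\ref{T2} a drifting one. We evaluate the constant in closed form for a scalar parameter (theorem~\ref{T3}) and for static and dynamic averaging (theorem~\ref{T4}). We also show that standard CI can miss the optimum by an unbounded factor.

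Some restriction on the protocols is unavoidable. Agents that round their data to a common grid and use error-correcting codes are not equivariant, and they can escape our bounds. Our results give the exact limits of the uncoded algorithms that prevail in this field.

\head{Paper organization.} Section~\ref{S2} sets up the model. Section~\ref{S3} defines the resistance and builds RODE. Section~\ref{S4} states the main theorems, section~\ref{S5} works out examples, and section~\ref{S6} concludes. Proofs are in the appendices.

\section{Problem statement}\label{S2}

\noindent\textbf{The measurement model.} There are $N$ agents. At time $t=1,2,\ldots$, agent $n$ observes
\begin{equation}
y_n(t)=H_n\theta(t)+v_n(t),\qquad \theta(t)\in\R^d .
\end{equation}

\begin{assumption}[Parameter and measurement noise]\label{A1}
The $v_n(t)$ are independent $\mathcal N(0,\kappa^{-1}I)$ vectors, with $\kappa\in(0,\infty]$. The parameter is either \emph{static}, $\theta(t)\equiv\theta\sim\mathcal N(0,I_d)$, or \emph{drifting}, a random walk from $\theta(0)=0$ with independent $\mathcal N(0,I_d)$ steps.
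\end{assumption}

The measurement model of~\cite{fade} is the static one with $\kappa=1$. The prior on $\theta$ gives a meaning to transmit power. The value $\kappa=\infty$ stands for exact measurements.

\begin{assumption}[Global observability]\label{A2}
The matrix $H$ obtained by stacking $H_1,\ldots,H_N$ has rank $d$.
\end{assumption}

\head{The communication model.} There are finitely many channels. Channel $j$ has a set $\mathcal S_j$ of senders and a set $\mathcal L_j$ of listeners. When it is available, which its users know, each sender $m$ puts a real symbol $x_{jm}(t)$ on it, and each listener $n$ receives
\begin{equation}
r_{jn}(t)=\sum_{m\in\mathcal S_j}g_{jnm}\,x_{jm}(t)+z_{jn}(t),
\end{equation}
where the gains $g_{jnm}$ are fixed. When it is unavailable, we set $x_{jm}(t)=0$ and nothing is received. One sender and one listener make a point-to-point link. Several listeners make a broadcast, and several senders make an over-the-air sum. Vector messages correspond to parallel channels.

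\begin{assumption}[Average connectivity]\label{A3}
The set of available channels is i.i.d.\ over time, with any dependence between channels. Channel $j$ is available with probability $p_j>0$. The directed graph that has an arc $m\to n$ whenever some $g_{jnm}\ne0$ is strongly connected.
\end{assumption}

\begin{assumption}[Link noise]\label{A4}
The $z_{jn}(t)$ are i.i.d. They have a finite moment of some positive order and an absolutely continuous density $\nu$ with finite Fisher information $\mathcal I=\int(\nu')^2/\nu$. The parameter, the two kinds of noise and the availabilities are mutually independent.
\end{assumption}

Gaussian noise of variance $\sigma^2$ has $\mathcal I=1/\sigma^2$. Cauchy noise is allowed too.

\head{Protocols.} In each time-step the agents measure, then transmit, then estimate. An agent's symbols and estimates are measurable functions of what it has measured and received so far, and of a variable $\omega$. This variable collects the availabilities and any random seeds, and is independent of the parameter and the noises. We require unit average power per channel use:
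\begin{equation}\label{power}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,x_{jm}(t)^2\le p_j\qquad\text{for all }j\text{ and }m\in\mathcal S_j .
\end{equation}
Our lower bounds allow every agent to know all of $\omega$ in advance. In the static case they also allow agent $n$ an initial guess $\theta+v_n(0)$, with independent $v_n(0)\sim\mathcal N(0,I_d)$. RODE uses neither.

A protocol is \emph{equivariant} if a shift of the parameter merely shifts the messages. Precisely, for each $\omega$ there must be linear maps $\mathsf A_{jm}$, from parameter trajectories to symbol sequences, with the following property. Take any agent $n$, any values of its inputs, and any trajectory $\phi$ (constant, in the static case). If we
\begin{equation}\label{equiv}
\text{add } H_n\phi(t)\text{ to each }y_n(t)\quad\text{and}\quad\sum_{m\in\mathcal S_j}g_{jnm}(\mathsf A_{jm}\phi)(t)\text{ to each }r_{jn}(t),
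\end{equation}
and add $\phi$ to its initial guess if there is one, then each symbol $x_{jn}(t)$ that it sends increases by $(\mathsf A_{jn}\phi)(t)$. Nothing is required of the estimates.

Every linear protocol is equivariant: let $\mathsf A_{jm}\phi$ be the symbols sent in a noise-free run with parameter $\phi$. This covers FADE, CI, diffusion and distributed Kalman filters, with any auxiliary states. Nonlinear schemes such as those of~\cite{bjkv}, started from the initial guess, are equivariant as well. They transmit estimates and apply their nonlinearities only to innovations and disagreements, which~\eqref{equiv} leaves unchanged.

\head{The problem addressed in this paper.} Agent $n$ wants to know $F_n\theta(t)$, for a given matrix $F_n$, and outputs an estimate $\widehat\theta_n(t)$. In~\cite{fade}, $F_n=I_d$. We seek the smallest asymptotic value of
\[
\MSE(t)=\frac1N\sum_{n=1}^N\E\big\|\widehat\theta_n(t)-F_n\theta(t)\big\|^2
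\]
over all equivariant protocols that satisfy~\eqref{power}.

\section{Deriving RODE}\label{S3}

\subsection{The electrical network}

A \emph{design} $A$ is a family of matrices $A_{jm}\in\R^{Nd\times d}$ with Frobenius norms $\|A_{jm}\|_F\le1$. It says on which directions of the parameter each sender spends its power. Give each agent a \emph{potential} $\psi_n\in\R^d$. The weighted potential drops and the energy are
\begin{align}
(D_A\psi)_{jn}&=\sqrt{p_j\mathcal I}\sum_{m\in\mathcal S_j}g_{jnm}A_{jm}(\psi_m-\psi_n),\qquad n\in\mathcal L_j,\\
\mathcal E_{A,\kappa}(\psi)&=\kappa\sum_{m}\|H_m\psi_m\|^2+\|D_A\psi\|^2,
\end{align}
with $\infty\cdot0=0$. Thus channels act as conductances between agents, and sensors as conductances to the ground. The resistance seen by a current $a\in\R^d$ injected at agent $n$ is
\begin{equation}\label{res}
R_{A,\kappa}(n,a)=\sup_\psi\ \big\{2a^T\psi_n-\mathcal E_{A,\kappa}(\psi)\big\}.
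\end{equation}
The \emph{resistance of the estimation problem} is
\begin{equation}\label{R}
\mathcal R_\kappa=\min_A\ \frac1N\sum_{n=1}^N\ \sum_{a^T\text{ row of }F_n}R_{A,\kappa}(n,a).
\end{equation}
The minimum exists because the objective is lower semicontinuous on a compact set. To see that it is finite, let $A_{jm}$ have $I_d/\sqrt d$ in its $m$th block of rows and zeros elsewhere. Then $D_A\psi=0$ forces all potentials to be equal, so the energy is positive definite. The energy is affine in the Gram matrices $A_{jm}^TA_{jm'}$, so~\eqref{R} is a convex program in them.

We will use the dual form of~\eqref{res}, Thomson's principle. When it is finite, $R_{A,\kappa}(n,a)$ is the minimum of $\kappa^{-1}\|\alpha\|^2+\|\beta\|^2$ over all \emph{currents} $(\alpha,\beta)$ such that
\begin{equation}\label{kirch}
a^T\psi_n=\sum_m\alpha_m^TH_m\psi_m+\beta^TD_A\psi\qquad\text{for every }\psi .
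\end{equation}
Indeed, any such pair bounds~\eqref{res} from above, by completing squares. A maximizer $\psi^*$ of~\eqref{res} gives a pair with equality: $\beta=D_A\psi^*$ and $\alpha_m=\kappa H_m\psi^*_m$. For $\kappa=\infty$, $\alpha$ is instead the Lagrange multiplier of the constraints $H_m\psi_m=0$.

\subsection{One block of RODE}\label{block}

RODE uses a channel only by repeating a symbol many times. We call this a \emph{transfer}. Below, the transmit energy of a sender is the sum of its squared symbols.

\begin{lemma}[Transfer]\label{L1}
Let each sender $m$ of channel $j$ hold a number $x_m$, and put $s_n=\sum_mg_{jnm}x_m$. In a window of $\tau$ steps, with $\tau$ large and transmit energies at most $p_j\tau x_m^2$, each listener $n$ can compute $s_n+\chi s_n+e_n$. Here $\chi$ and $e_n$ have mean zero, depend only on the availabilities and link noise in the window, and satisfy
\[
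\E\chi^2\le2e^{-2\tau^{1/3}},\qquad \E e_n^2\le\frac{1+o(1)}{p_j\mathcal I\tau}.
\]
The errors $e_n$ of different listeners, channels or windows are uncorrelated.
\end{lemma}
\begin{IEEEproof} See appendix~\ref{appA}.\end{IEEEproof}

A block lasts $B$ steps. Constants in $O(\cdot)$ may depend on the model but not on $B$. To \emph{relay} a number is to pass it along a fixed directed path. Each hop is a transfer of $\lceil B^{3/4}\rceil$ steps with all other senders silent, followed by a division by the gain. For a number with second moment $O(1)$, this takes $O(B^{3/4})$ time and expected energy, and adds an error with second moment $O(B^{-3/4})$.

Fix a design $A$ with finite resistances. Agent $n$ enters the block with an input $\overline y_n$. We say that the inputs are \emph{nominal} when
\begin{equation}\label{nominal}
\overline y_n=H_nu+\overline v_n,\qquad u\sim\mathcal N(0,I_d),\qquad\overline v_n\sim\mathcal N\big(0,(\kappa B)^{-1}I\big),
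\end{equation}
with $u,\overline v_1,\ldots,\overline v_N$ independent. The block estimates $F_nu$ at agent $n$ in three steps.

\head{Step 1. Get rough estimates.} Relay every entry of every input to every agent. Agent $n$ applies $(H^TH)^{-1}H^T$ to its copies and obtains $\widetilde u_n=u+\eta_n$. The error $\eta_n$ is far too large, and the remaining steps measure it.

\head{Step 2. Measure the disagreements.} This step takes all the time not used by steps 1 and 3, split into $Nd$ equal windows. In window $i$ all channels perform a transfer, and sender $m$ of channel $j$ holds the $i$th entry of $\sqrt{Nd}\,A_{jm}\widetilde u_m$. Listener $n$ subtracts the value that it would expect if every sender had its own estimate $\widetilde u_n$, and multiplies by $\sqrt{p_j\mathcal I/(Nd)}$. Together, the listeners now hold the entries of
\[
\Delta=D_A\widetilde u+\xi=D_A\eta+\xi,
\]
where $\xi$ collects the scaled transfer errors. Each agent $m$ also forms its innovation $\iota_m=H_m\widetilde u_m-\overline y_m=H_m\eta_m-\overline v_m$.

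\head{Step 3. Share the residuals and correct.} The residuals $\Delta$ and $\iota_m$ are small, so they can be amplified at little cost in power. Multiply them by $B^{3/8}$, relay them to every agent, and divide by $B^{3/8}$. For each row $a^T$ of $F_n$, agent $n$ takes the optimal currents in~\eqref{kirch} and outputs
\begin{equation}\label{out}
a^T\widetilde u_n-\sum_m\alpha_m^T\iota_m-\beta^T\Delta ,
\end{equation}
computed from its copies of the residuals. By~\eqref{kirch}, the rough errors $\eta$ cancel. We call the vector of these outputs $o_n$.

\begin{lemma}[One block]\label{L2}
For every $\epsilon>0$ there are $A$ and $B$ with the following properties.
\begin{enumerate}
\item Every symbol and output is an affine function of the stacked input $\overline y$, whose coefficients are square integrable and depend only on the availabilities and link noise in the block. Moreover, $\E(o_n\mid\overline y)=M_n\overline y$ for a fixed matrix with $M_nH=F_n$.
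\item For nominal inputs, each sender spends an expected energy below $p_jB$ on channel $j$, and
\[
\frac1N\sum_n\E\|o_n-F_nu\|^2\le\frac{\mathcal R_\kappa+\epsilon}{B}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See appendix~\ref{appA}.\end{IEEEproof}

\subsection{RODE for a static parameter}

Each agent averages its measurements over $B$ steps and feeds the result to the next block. Its estimate $\widehat\theta_n(t)$ is the average of the outputs of all completed blocks.

\subsection{RODE for a drifting parameter}

Sending the random walk itself needs unbounded power, while sending its increments lets the noise accumulate. RODE sends a derivative of order one half. Let $\gamma_i$ and $\gamma'_i$ be the Taylor coefficients of $(1-x)^{-1/2}$ and $(1-x)^{1/2}$, and put $\ell_b=\sum_{i=0}^{b-1}\gamma_i^2$. We use the block designed for $\kappa=\infty$. The block that starts after time $bB$ has inputs
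\begin{equation}\label{halfd}
\overline y_n[b]=\frac1{\sqrt{B\ell_b}}\sum_{i=1}^b\gamma'_{b-i}\,y_n(iB)
\end{equation}
and outputs $o_n[b]$. From its end until the end of the next block, the estimate is
\begin{equation}\label{halfi}
\widehat\theta_n(t)=\sum_{i=1}^b\gamma_{b-i}\sqrt{B\ell_i}\;o_n[i].
\end{equation}

\section{Theoretical analysis of RODE}\label{S4}

Both versions of RODE are equivariant, and they are linear when the link noise is gaussian (see appendix~\ref{appA}). The next two theorems show that no equivariant protocol does better. Assumptions~\ref{A1}--\ref{A4} hold throughout.

\begin{theorem}[Static parameter]\label{T1}
Every equivariant protocol that satisfies~\eqref{power} has
\[
\liminf_{t\to\infty}\ t\,\MSE(t)\ge\mathcal R_\kappa .
\]
For every $\epsilon>0$, RODE with the block of lemma~\ref{L2} satisfies~\eqref{power} and has $\lim_{t\to\infty}t\,\MSE(t)\le\mathcal R_\kappa+\epsilon$.
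\end{theorem}

\begin{theorem}[Drifting parameter]\label{T2}
Whatever the value of $\kappa$, every equivariant protocol that satisfies~\eqref{power} has
\[
\liminf_{T\to\infty}\ \frac1{T(\ln T)^2}\sum_{t=1}^T\MSE(t)\ge\frac{\mathcal R_\infty}{\pi^2}.
\]
For every $\epsilon>0$, RODE with the block of lemma~\ref{L2} for $\kappa=\infty$ satisfies~\eqref{power} and has
\[
\limsup_{t\to\infty}\frac{\MSE(t)}{(\ln t)^2}\le\frac{\mathcal R_\infty+\epsilon}{\pi^2}.
\]
\end{theorem}
\begin{IEEEproof} See appendix~\ref{appB} for the lower bounds and appendix~\ref{appC} for the upper bounds.\end{IEEEproof}

The randomness of the network enters only through the probabilities $p_j$. The following corollary shows that the cost of link noise is strictly positive.

\begin{corollary}[No efficiency and no bounded tracking]\label{C1}
(a) If $N\ge2$, $\kappa<\infty$ and all $F_n=I_d$, then $\mathcal R_\kappa$ is strictly larger than the centralized constant $\operatorname{tr}(\kappa H^TH)^{-1}$. (b) If some row of some $F_n$ lies outside the row space of $H_n$, then $\mathcal R_\infty>0$.
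\end{corollary}
\begin{IEEEproof} See appendix~\ref{appD}.\end{IEEEproof}

\section{Worked examples}\label{S5}

In this section every channel has one sender. Join agents $m$ and $n$ by the conductance
\[
c_{mn}=\mathcal I\sum_jp_j\big(g_{jnm}^2+g_{jmn}^2\big),
\]
where absent gains are zero, and let $L$ be the Laplacian of this undirected network.

\subsection{A scalar parameter}

\begin{theorem}\label{T3}
Let $d=1$, $F_n=1$ and $\kappa<\infty$. Put $h_n=\|H_n\|$ and
\[
G=\big(\kappa\operatorname{diag}(h_1^2,\ldots,h_N^2)+L\big)^{-1}.
\]
Then $\mathcal R_\kappa=\operatorname{tr}(G)/N$. For a static parameter, the optimal limit of $t\,\E(\widehat\theta_n(t)-\theta)^2$ is $G_{nn}$ for each agent $n$, and RODE approaches these $N$ optima simultaneously.
\end{theorem}
\begin{IEEEproof} See appendix~\ref{appD}.\end{IEEEproof}

As the link noise vanishes, $G_{nn}$ tends to the constant $1/(\kappa\sum_mh_m^2)$ attained by FADE. At any fixed noise level, however, $G_{nn}\ge1/(\kappa h_n^2+L_{nn})$. An agent's own sensor and links therefore cap its accuracy, however many agents join the network.

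\head{Comparison with CI.} Take a fixed ring in which each agent broadcasts to its two neighbors with unit gain. Let $\kappa=H_n=1$, and let the link noise be $\mathcal N(0,\sigma^2)$ with $\sigma\le1$. With $\mu_k=4\sin^2(\pi k/N)$, theorem~\ref{T3} gives
\[
\mathcal R_1=\frac1N\sum_{k=0}^{N-1}\frac1{1+2\mu_k/\sigma^2}\ \longrightarrow\ \frac{\sigma}{\sqrt{8+\sigma^2}}\qquad(N\to\infty).
\]
Now run CI with innovation gain $a/t$ and consensus gain $ac/t$, where $a,c>0$, as in~\cite{kmr}. The variance of its $k$th Fourier mode obeys
\[
V(t)=(1-w/t)^2V(t-1)+s/t^2,\qquad w=a(1+c\mu_k),\quad s=a^2(1+2c^2\sigma^2).
\]
So $tV(t)$ tends to $s/(2w-1)\ge s/w^2$ if $w>1/2$, and to infinity otherwise. At least a fraction $\min\{1,1/(2\pi\sqrt c)\}$ of the modes have $c\mu_k\le1$. Hence CI has
\[
\liminf_{t\to\infty}t\,\MSE(t)\ge\frac{1+2c^2\sigma^2}4\min\Big\{1,\frac1{2\pi\sqrt c}\Big\}\ge\frac{\sqrt\sigma}{8\pi},
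\]
as one sees by treating $c\le1/\sigma$ and $c>1/\sigma$ separately. On a long ring with good links, RODE thus pools the data of order $1/\sigma$ agents. This CI recursion pools at most order $1/\sqrt\sigma$, however $a$ and $c$ are tuned.

\subsection{Static and dynamic averaging}

Let $d=N$, let agent $n$ measure the $n$th entry of $\theta(t)$, and let every agent want the mean of the entries: $F_n=\mathbf 1^T/N$. Let $\Kf$ be the Kirchhoff index of $L$, that is, the sum of the effective resistances over all unordered pairs of agents.

\begin{theorem}\label{T4}
If all channels are point-to-point, then $\mathcal R_\infty=4\,\Kf/N^3$. The optimal asymptotic MSE, in the sense of theorems~\ref{T1} and~\ref{T2}, is therefore
\[
\frac{4\,\Kf}{N^3}\cdot\frac1t\quad\text{for exactly known static values},\qquad
\frac{4\,\Kf}{N^3}\cdot\frac{(\ln t)^2}{\pi^2}\quad\text{for random walks}.
\]
\end{theorem}
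\begin{IEEEproof} See appendix~\ref{appD}.\end{IEEEproof}

With unit conductances, the constant is of order $1$ on a ring, $(\ln N)/N$ on a two-dimensional torus, and $1/N$ on a bounded-degree expander. It does not depend on the directions of the links, provided that the network stays strongly connected. A link that points the wrong way still measures a disagreement in step 2, and step 3 carries the result back at negligible cost.

\section{Conclusions}\label{S6}

Over noisy links, one electrical quantity fixes the best accuracy of equivariant distributed estimators. It multiplies $1/t$ for a static parameter and $(\ln t)^2/\pi^2$ for a random walk. In particular, no linear redesign can carry the efficiency of FADE over to noisy links.

RODE is an asymptotic construction. It needs the model at design time, and we have not optimized its block length. It remains open whether a recursion as simple as FADE attains the same constants, and how soon they can be reached on a large network.

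\appendices

\section{Proofs of lemmas~\ref{L1} and~\ref{L2}}\label{appA}

\noindent\textbf{A location estimator.} Given $k$ samples $s+z_1,\ldots,s+z_k$, we need an unbiased estimator of $s$ that commutes with a common shift of the samples and has variance at most $(1+o(1))/(k\mathcal I)$. For gaussian noise the sample mean will do. In general we use the classical one-step construction.

Fix $\epsilon>0$. Approximate the score $-\nu'/\nu$ in $L^2(\nu)$ by a smooth function of compact support, then center and rescale it. This gives a bounded function $\varrho$ with bounded derivatives such that
\[
\E\varrho(z)=0,\qquad\E\varrho'(z)=1,\qquad\E\varrho(z)^2\le(1+\epsilon)/\mathcal I .
\]
Pick $z_0$ with $\nu(z_0)>0$. As a pilot estimate, take the sample quantile of level $\mathbf P(z\le z_0)$ of the first $k_0=\lceil k^{3/4}\rceil$ samples, minus $z_0$. Let $e_0$ be its error. On any bounded range of $x$, Hoeffding's inequality gives $\mathbf P(|e_0|>x)\le2e^{-ck_0x^2}$ for some $c>0$. For large $x$, the moment assumption gives $\mathbf P(|e_0|>x)\le(C/x)^{c'k_0}$ for some $C,c'>0$. Hence $\E e_0^4=O(k_0^{-2})=o(1/k)$.

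Add to the pilot the average of $\varrho(\text{sample}-\text{pilot})$ over the remaining samples. Given $e_0$, the new error has mean $e_0+\E(\varrho(z-e_0)\mid e_0)=O(e_0^2)$ and variance at most $(\E\varrho(z)^2+O(|e_0|))/(k-k_0)$. Its mean square is thus at most $(1+\epsilon+o(1))/(k\mathcal I)$. Finally, subtract the bias, which does not depend on $s$, and let $\epsilon$ decrease slowly with $k$.

\head{Proof of lemma~\ref{L1}.} Let $k=\lfloor p_j\tau-\tau^{2/3}\rfloor$. The senders repeat their numbers at the first $k$ available steps of the window and send zero afterwards. Let $U$ be the indicator that the window has at least $k$ available steps. By Hoeffding's inequality, $q=\E U\ge1-e^{-2\tau^{1/3}}$.

If $U=1$, the listener outputs its location estimate divided by $q$. Otherwise it outputs zero. This has the stated form, with $\chi=U/q-1$ and with $e_n$ equal to $U/q$ times the error of the location estimator. Given the availabilities, the latter errors are centered and independent across listeners, channels and windows. The moment bounds follow.

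\head{Proof of lemma~\ref{L2}.} A block consists of fixed linear operations and finitely many transfers, so its symbols and outputs have the affine form claimed. Each transfer error is centered given the inputs and the earlier windows. Therefore $\E(o_n\mid\overline y)$ is the output of the block run with exact transfers, which is a linear function $M_n\overline y$. In that run, $\overline y=Hu$ gives $\widetilde u_n=u$ and zero residuals. So $M_nH=F_n$.

Now let the inputs be nominal. Step 1 gives $\E\|\eta_n\|^2=O(B^{-3/4})$. The windows of step 2 have length $\tau=(1-o(1))B/(Nd)$. By lemma~\ref{L1}, $\xi$ is the sum of two vectors. The first has uncorrelated centered entries of variance at most $(1+o(1))/B$ and is independent of $\overline v$. The second, due to $\chi$, has second moment $o(1/B)$.

The residuals therefore have second moment $O(B^{-3/4})$, and $O(1)$ once amplified. After step 3 their copies have errors with second moment $O(B^{-3/2})$. Up to these errors, \eqref{kirch} with $\psi=\eta$ shows that~\eqref{out} equals
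\[
a^Tu+\sum_m\alpha_m^T\overline v_m-\beta^T\xi .
\]
Its MSE is at most $(\kappa^{-1}\|\alpha\|^2+\|\beta\|^2+o(1))/B=(R_{A,\kappa}(n,a)+o(1))/B$.

The expected energy of sender $m$ on channel $j$ is at most
\[
p_j\tau Nd\;\E\|A_{jm}\widetilde u_m\|^2+O(B^{3/4})\le p_jB\big(\|A_{jm}\|_F^2+o(1)\big).
\]
Take $A=\rho A^*$, where $A^*$ attains~\eqref{R} and $0<\rho<1$. Since $\mathcal E_{A,\kappa}\ge\rho^2\mathcal E_{A^*,\kappa}$, the resistances grow by a factor of at most $\rho^{-2}$. Choosing $\rho$ close to $1$ and then $B$ large proves the lemma.

\head{RODE is equivariant.} Fix $\omega$. Let $\mathsf A_{jm}\phi$ be the symbols sent when the parameter is $\phi$, the measurements are exact and all location estimates are exact. This is linear in $\phi$. Under the shift~\eqref{equiv}, the samples fed to each location estimator all move by the same amount, so its output moves by that amount. All other operations are linear, which gives equivariance.

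\section{Proof of the lower bounds in theorems~\ref{T1} and~\ref{T2}}\label{appB}

We move the parameter and the noises together so that one chosen agent sees no change. The Fisher information of this move turns out to be the electrical energy.

\head{A Cram\'er--Rao inequality.} Let $\zeta$ have finitely many independent coordinates, whose densities have finite Fisher informations $\mathcal I_i$. For a direction $h$, put $\mathcal I(h)=\sum_i\mathcal I_ih_i^2$. Suppose that a function $W$ and a constant $c$ satisfy $W(\zeta+sh)=W(\zeta)-sc$ for all $\zeta$ and all real $s$. Then
\begin{equation}\label{cr}
\E W^2\ge2c-\mathcal I(h).
\end{equation}
To prove this, assume $\E W^2<\infty$ and let $P_s$ be the density of $\zeta+sh$. We have $\|\sqrt{P_s}-\sqrt{P_0}\|_2^2\le s^2\mathcal I(h)/4$, because this holds for each coordinate and the squared Hellinger distance is subadditive over products. By the Cauchy--Schwarz inequality,
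\[
|sc|=\Big|\int W\,(P_s-P_0)\Big|\le\frac{|s|}2\sqrt{\mathcal I(h)}\,\big(2\sqrt{\E W^2}+|sc|\big).
\]
Letting $s\to0$ gives $|c|\le\sqrt{\mathcal I(h)\,\E W^2}$, which implies~\eqref{cr}.

\head{Shifting each agent separately.} Fix an equivariant protocol, a value of $\omega$, and trajectories $\phi_0,\phi_1,\ldots,\phi_N$. Change the underlying random variables by adding
\begin{equation}\label{patch}
\phi_0\ \text{ to }\theta,\qquad H_m(\phi_m-\phi_0)\ \text{ to }v_m,\qquad\sum_{m\in\mathcal S_j}g_{jlm}\mathsf A_{jm}(\phi_l-\phi_m)\ \text{ to }z_{jl}.
\end{equation}
In the static case, also add $\phi_m-\phi_0$ to $v_m(0)$. We claim that every agent $l$ then sees exactly the shift~\eqref{equiv} with $\phi=\phi_l$.

This is clear for the measurements and the guesses. For the receptions, use induction on time. If the claim holds before time $t$, then equivariance shifts $x_{jm}(t)$ by $(\mathsf A_{jm}\phi_m)(t)$. Adding the change in $z_{jl}(t)$, we find that $r_{jl}(t)$ moves by $\sum_mg_{jlm}(\mathsf A_{jm}\phi_l)(t)$, as claimed.

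\head{The protocol defines a design.} Fix a horizon $T$ and expand
\[
\theta(t)=\sum_k\sqrt{\lambda_k}\,f_k(t)\,u_k,\qquad1\le t\le T,
\]
with orthonormal $f_k\in\R^T$ and independent $u_k\sim\mathcal N(0,I_d)$. In the static case there is one term, with $\lambda_1=T$ and $f_1\equiv T^{-1/2}$. In the drifting case the $\lambda_k$ are the eigenvalues of the matrix $(\min(s,t))_{s,t\le T}$, so
\begin{equation}\label{eig}
\sqrt{\lambda_k}=\Big(2\sin\frac{(2k-1)\pi}{4T+2}\Big)^{-1}\ge\frac T{\pi k},\qquad1\le k\le T.
\end{equation}
Let $\mathsf A^k_{jm}$ be the $T\times d$ matrix, depending on $\omega$, that maps $u$ to the first $T$ entries of $\mathsf A_{jm}(\sqrt{\lambda_k}f_ku)$.

Taking all the trajectories in~\eqref{patch} equal shows that $x_{jm}=\sum_k\mathsf A^k_{jm}u_k+x^0_{jm}$ up to time $T$. Here $x^0_{jm}$ is the sequence sent when $\theta=0$, and it depends only on $\omega$ and the noises. So~\eqref{power} implies
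\[
\sum_k\E\|\mathsf A^k_{jm}\|_F^2\le(1+o(1))\,p_jT .
\]
Let $K=1$ in the static case and $K=\lfloor T/\ln T\rfloor$ in the drifting case. Choose matrices $A_{jm}(T)\in\R^{Nd\times d}$ with
\[
A_{jm}(T)^TA_{jm'}(T)=\frac1{p_jT}\sum_{k\le K}\E\big[(\mathsf A^k_{jm})^T\mathsf A^k_{jm'}\big].
\]
They exist because, for each $j$, the right sides form a positive semidefinite matrix of size at most $Nd$. They satisfy $\|A_{jm}(T)\|_F\le1+o(1)$, so every limit point of $A(T)$ is a design. Moreover,
\begin{equation}\label{Q}
\sum_{k\le K}\E Q_k(\psi)=T\|D_{A(T)}\psi\|^2,\quad\text{where}\quad
Q_k(\psi)=\mathcal I\sum_j\sum_{l\in\mathcal L_j}\Big\|\sum_{m\in\mathcal S_j}g_{jlm}\mathsf A^k_{jm}(\psi_m-\psi_l)\Big\|^2 .
\end{equation}

\head{The key inequality.} Fix an agent $n$ and a row $a^T$ of $F_n$. Let $\mathrm{err}\in\R^T$ be the sequence of this agent's errors in estimating $a^T\theta(t)$. Given potentials $\psi$ and an index $k$, apply~\eqref{patch} with
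\[
\phi_0=\sqrt{\lambda_k}f_k\psi_n,\qquad\phi_m=\sqrt{\lambda_k}f_k(\psi_n-\psi_m).
\]
If $\kappa=\infty$, we require $H_m\psi_m=0$ for all $m$. Since $\phi_n=0$, agent $n$ sees no change and keeps its estimates. So $\mathrm{err}$ moves by $-\sqrt{\lambda_k}f_k\,a^T\psi_n$.

This move is linear in $\psi$, and its Fisher information is a sum of four terms. The parameter contributes $\|\psi_n\|^2$, the guesses at most $\|\psi\|^2$, the measurement noise $\kappa\lambda_k\sum_m\|H_m\psi_m\|^2$, and the link noise $Q_k(\psi)$. Apply~\eqref{cr} given $\omega$, and average over $\omega$. For every $w\in\R^T$ we get
\begin{equation}\label{key}
\E\langle w,\mathrm{err}\rangle^2\ge2\sqrt{\lambda_k}\langle w,f_k\rangle\,a^T\psi_n-2\|\psi\|^2-\kappa\lambda_k\sum_m\|H_m\psi_m\|^2-\E Q_k(\psi).
\end{equation}

\head{Static parameter.} In~\eqref{key}, let $w$ select time $T$ and replace $\psi$ by $\psi/T$. With~\eqref{Q}, this gives
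\[
T\,\E\,\mathrm{err}(T)^2\ge2a^T\psi_n-\mathcal E_{A(T),\kappa}(\psi)-\frac2T\|\psi\|^2 .
\]
Take a sequence of horizons along which $T\,\MSE(T)$ tends to its lower limit and $A(T)$ converges to a design $A$. Sum the inequality over the pairs $(n,a)$, with a separate fixed $\psi$ for each pair, and divide by $N$. Pass to the limit, and then take the supremum over each $\psi$. The right side becomes the objective of~\eqref{R} at $A$, which is at least $\mathcal R_\kappa$.

\head{Drifting parameter.} Let $S=\sum_{k\le K}\sqrt{\lambda_k}$, and take $\psi$ with $H_m\psi_m=0$ for all $m$. In~\eqref{key}, put $w=f_k$ and replace $\psi$ by $S\psi/T$. Sum over $k\le K$. Bessel's inequality and~\eqref{Q} give
\[
\frac T{S^2}\sum_{t=1}^T\E\,\mathrm{err}(t)^2\ge2a^T\psi_n-\mathcal E_{A(T),\infty}(\psi)-\frac{2K}T\|\psi\|^2 .
\]
Since $K/T\to0$, the same limiting argument yields
\[
\liminf_{T\to\infty}\frac T{S^2}\sum_{t=1}^T\MSE(t)\ge\mathcal R_\infty .
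\]
By~\eqref{eig}, $S\ge(T/\pi)\ln K=(1-o(1))(T/\pi)\ln T$. This proves the lower bound of theorem~\ref{T2}.

\section{Proof of the upper bounds in theorems~\ref{T1} and~\ref{T2}}\label{appC}

\noindent\textbf{Static parameter.} Every block has nominal inputs, with $u=\theta$, so~\eqref{power} holds. Given $\theta$, the outputs of different blocks are independent and have mean $F_n\theta$, by part 1 of lemma~\ref{L2}. At time $t$, $\lfloor t/B\rfloor-1$ of them have been averaged. Part 2 of the lemma now gives the bound.

\head{Drifting parameter.} The signal part of~\eqref{halfd} is $H_nu[b]$, where
\[
u[b]=\frac1{\sqrt{B\ell_b}}\sum_{i=1}^b\gamma_{b-i}\big(\theta(iB)-\theta((i-1)B)\big)\sim\mathcal N(0,I_d).
\]
Since $\gamma_i=\binom{2i}i4^{-i}\sim(\pi i)^{-1/2}$, we have $\ell_b\sim(\ln b)/\pi$. Since $\sum_i(\gamma_i')^2<\infty$, the noise part of~\eqref{halfd} has covariance $O(1/\ell_b)$. The stacked input is therefore centered, and its covariance converges to $HH^T$, that of nominal inputs with $\kappa=\infty$.

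Write $o_n[b]=M_n\overline y[b]+\varepsilon_n[b]$. By part 1 of lemma~\ref{L2}, the expected energies and $\E\|\varepsilon_n[b]\|^2$ are affine functions of the input covariance. So they converge to their nominal values. Hence~\eqref{power} holds, and
\begin{equation}\label{eps}
\lim_{b\to\infty}\frac BN\sum_n\E\|\varepsilon_n[b]\|^2\le\mathcal R_\infty+\epsilon .
\end{equation}
The sequences $\gamma$ and $\gamma'$ are inverses under convolution, and $M_nH=F_n$. So~\eqref{halfi} equals
\[
F_n\theta(bB)+M_nv(bB)+\sum_{i=1}^b\gamma_{b-i}\sqrt{B\ell_i}\;\varepsilon_n[i],
\]
where $v$ is the stacked measurement noise. Because $t-bB\le2B$, the first two terms differ from $F_n\theta(t)$ by a vector with bounded second moment. Given all the measurements, the $\varepsilon_n[i]$ are centered and independent across $i$. Using $\ell_i\le\ell_b$ and~\eqref{eps}, the second moment of the last term, averaged over $n$, is at most $(\mathcal R_\infty+\epsilon+o(1))\,\ell_b^2$. Finally, $\ell_b\sim(\ln t)/\pi$.

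\section{Proofs of corollary~\ref{C1} and theorems~\ref{T3} and~\ref{T4}}\label{appD}

\noindent\textbf{Proof of corollary~\ref{C1}.} Fix an optimal design. For (a), give every agent the potential $(\kappa H^TH)^{-1}a$. Then $D_A\psi=0$, and the objective in~\eqref{res} equals $a^T(\kappa H^TH)^{-1}a$. Summing shows that $\mathcal R_\kappa$ is at least the centralized constant. At this point, the gradient with respect to $\psi_m$, for $m\ne n$, is $-2H_m^TH_m(H^TH)^{-1}a$. Choose $m$ with $H_m\neq0$ and any $n\ne m$. The gradient is nonzero for some coordinate vector $a$, so the inequality is strict.

For (b), there is a vector $\psi_n$ with $H_n\psi_n=0$ and $a^T\psi_n>0$ for some row $a^T$ of $F_n$. Set the other potentials to zero. A small positive multiple of this $\psi$ makes the objective in~\eqref{res} positive.

\head{Proof of theorem~\ref{T3}.} With $d=1$ and one sender per channel, the energy depends on the design only through the norms $\|A_{jm}\|_F$, and it increases with them. When they all equal $1$, it is $\psi^TG^{-1}\psi$, so $R_{A,\kappa}(n,1)=G_{nn}$. This gives $\mathcal R_\kappa$. Theorem~\ref{T1} with $F_m=0$ for $m\ne n$ gives the lower bound $G_{nn}$ at agent $n$. The average for RODE is within $\epsilon$ of the average of these bounds, so each agent is within $N\epsilon$ of its own.

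\head{Proof of theorem~\ref{T4}.} Let channel $j$ go from $m_j$ to $n_j$, with gain $g_j$, conductance $c_j=p_j\mathcal Ig_j^2$ and design matrix $A_j$. Channels with $c_j=0$ may be discarded. Let $\beta^n_j$ be the part of agent $n$'s current $\beta$ that belongs to channel $j$, and define the $N\times N$ matrix
\[
\Phi_j=N\sqrt{c_j}\,A_j^T\,[\beta^1_j\ \cdots\ \beta^N_j].
\]
Since $\kappa=\infty$, the currents $\alpha$ cost nothing. Condition~\eqref{kirch} then only has to hold when the $s$th entry of $\psi_s$ vanishes for each $s$. Read entry by entry, it becomes
\begin{equation}\label{flow}
\sum_j(\Phi_j)_{sn}\,(V_{m_j}-V_{n_j})=V_n-V_s\qquad\text{for all }s,n\text{ and }V\in\R^N .
\end{equation}
Let $\|\cdot\|_*$ be the nuclear norm. From $\|XY\|_*\le\|X\|_F\|Y\|_F$ we get $\sum_n\|\beta_j^n\|^2\ge\|\Phi_j\|_*^2/(N^2c_j)$. The singular value decomposition of any given $\Phi_j$ provides $A_j$ and $\beta_j^n$ with equality. By Thomson's principle,
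\begin{equation}\label{nuc}
\mathcal R_\infty=\frac1{N^3}\min\Big\{\sum_j\|\Phi_j\|_*^2/c_j\ :\ \Phi\text{ satisfies \eqref{flow}}\Big\}.
\end{equation}

Let $L^+$ be the pseudoinverse of $L$, let $\mathbf e_n$ be the $n$th coordinate vector, and put $b_j=c_jL^+(\mathbf e_{m_j}-\mathbf e_{n_j})$. The ordinary electrical flows
\[
\Phi^*_j=\mathbf 1b_j^T-b_j\mathbf 1^T
\]
satisfy~\eqref{flow}. For any $\Phi$ that satisfies~\eqref{flow}, take $V=L^+(\mathbf e_n-\mathbf e_s)$ there. Then $V_{m_j}-V_{n_j}=(\Phi_j^*)_{sn}/c_j$, and $V_n-V_s$ is the effective resistance between $n$ and $s$. Summing over $s$ and $n$ gives
\begin{equation}\label{pair}
\sum_j\langle\Phi_j,\Phi_j^*\rangle/c_j=2\,\Kf .
\end{equation}
Since $b_j$ is orthogonal to $\mathbf 1$, the matrix $\Phi_j^*$ has two singular values equal to $\sigma_j=\sqrt N\|b_j\|$, and the others are zero. Putting $\Phi=\Phi^*$ in~\eqref{pair} gives $\sum_j\sigma_j^2/c_j=\Kf$. Hence $\sum_j\|\Phi_j^*\|_*^2/c_j=4\,\Kf$.

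For any other feasible $\Phi$, \eqref{pair} and the Cauchy--Schwarz inequality give
\[
2\,\Kf\le\sum_j\sigma_j\|\Phi_j\|_*/c_j\le\sqrt{\Kf}\,\Big(\sum_j\|\Phi_j\|_*^2/c_j\Big)^{1/2}.
\]
So the minimum in~\eqref{nuc} is $4\,\Kf$.

\end{document}
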